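# Mirror Frequencies: Observability and Exact Speed Regulation of Unsaturated Sensorless Induction Drives with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observability conditions for sensorless drives usually assume a known machine. This paper treats an unsaturated, non-salient induction machine whose parameters and number of rotor circuits are all unknown. First, the least voltage signature of a small speed deviation is computed exactly, for every stationary current of finite voltage power whose spectral density, if any, is band-limited. Apart from one explicit exception, this signature is of first order only if the current spectrum overlaps its mirror image about the rotor speed. Second, every bounded band-limited current that gives constant nonzero torque at constant speed is shown to be a single tone or a pair of mirror tones. Against all machines with exponential-polynomial loads, it determines the speed if and only if it has two tones, neither at zero frequency. Third, mirror tones give exponential regulation to any constant speed, with no residual error or torque ripple, under an unknown constant load. The controllers use only bounds on the machine, the load and the initial state. One allows any inertia, but needs viscous friction and a large slip frequency. The other allows almost any slip frequency and an arbitrarily weak second tone, but needs a large inertia.

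## 1 Introduction

A synchronous machine in steady state turns at its supply frequency, whatever its parameters. An induction machine (IM) slips, and a sensorless drive must infer the slip from a model. The result is only as accurate as that model. Both resistances drift with temperature, and deep bars and eddy currents add rotor circuits that the usual model omits. Two questions follow: which operating conditions reveal the speed of an *unknown* machine, and can a drive be held in them?

### 1.1 State-of-the-art of induction drives observability

For a known single-cage machine, the loss of observability at zero stator frequency is studied locally in [2] and globally in [3]. It persists in Lagrangian models with saturation and space harmonics [4]. Signal injection is a remedy [5, 6], as is changing the slip to avoid zero frequency [7].

Koteich, Duc, Maloum and Sandou [1] derive rank conditions for DC, synchronous and induction machines with known parameters. For the IM they obtain an *unobservability line* in the torque–speed plane. For the wound-rotor synchronous machine they restore observability by adding a sinusoid to the field current, and they suggest seeking remedies for other machines.

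With unknown rotor resistance, a loaded sinusoidal steady state does not determine the speed, and the flux must be modulated [8, 9]. Marino, Tomei and Verrelli [10] obtain local tracking with uncertain load and rotor resistance. Pyrkin et al. [11] give a global observer for the same two unknowns under excitation assumptions. Joint estimation of both resistances is reviewed in [12]. These works use a single cage and assume inductance data. Slot-harmonic methods [13] avoid such data, but rely on rotor saliency.

### 1.2 Paper contribution

The starting point is the field injection of [1]. A field sinusoid of frequency $\Omega$, on a rotor turning at speed $\omega$, appears in the stator at $\omega+\Omega$ and $\omega-\Omega$. An IM has no field terminal, but this *mirror pair* can be supplied through the stator. The following results are proved.

- **Theorem 3.1** gives an exact formula for the speed information that remains when the machine is unknown. It covers stationary currents of finite voltage power whose absolutely continuous spectrum is bounded. This includes periodic injections with infinitely many harmonics.
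- **Theorems 4.2 and 4.3** classify the bounded band-limited regimes with constant speed and constant nonzero torque, and decide which of them determine the speed. Competing machines may have any order and any exponential-polynomial load.
- **Theorems 5.2 and 5.3** give exact exponential speed regulation over arbitrarily large bounded sets of machines, constant loads and initial states. The first needs friction and a large slip frequency. The second needs a large inertia.

To my knowledge, exact sensorless regulation with all parameters and the rotor order unknown has not been established before.

Section 2 gives the model and an introductory example. Sections 3 and 4 contain the observability analysis, Section 5 the controllers, and Section 6 a numerical illustration. As in [1], the magnetic circuit is lossless and unsaturated, the windings are sinusoidal, the parameters are constant, and the terminal signals are known exactly.

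## 2 Preliminaries

### 2.1 IM model

Stator voltage, current and flux are complex numbers $v,i,\psi$ in the stationary frame, and $\omega$ is the electrical speed. A *machine of order $n\ge1$* is
$$
\dot\psi=v-Ri,\qquad \psi=L_\sigma i+\sum_{m=1}^n r_mx_m,\qquad \dot x_m=-(\alpha_m-j\omega)x_m+i, \tag{1}
$$
$$
J\dot\omega=T-f\omega-T_L,\qquad T=\operatorname{Im}(\bar\psi i), \tag{2}
$$
with $R,L_\sigma,r_m,\alpha_m,J>0$ and $f\ge0$. The number of pole pairs is absorbed in $J,f,T_L$.

A rotor with finitely many symmetric linear circuits takes this form once its inductance and resistance matrices are diagonalized simultaneously. The model of [1] is the case $n=1$, $\alpha_1=1/\tau_r$, $r_1=k_r^2R_r$.

Put $Q(z)=\prod_m(z+\alpha_m)$ and $P(z)=Q(z)\sum_m r_m/(z+\alpha_m)$. The inductance at slip frequency $s$ is
$$
\Lambda(s)=L_\sigma+\sum_m\frac{r_m}{\alpha_m+js}=\ell(s)-j\chi(s),
$$
$$
\ell(s)=L_\sigma+\sum_m\frac{r_m\alpha_m}{\alpha_m^2+s^2},\qquad \chi(s)=\sum_m\frac{r_ms}{\alpha_m^2+s^2}.
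$$
The function $\Lambda$ is *Hermitian*, meaning $\Lambda(-s)=\overline{\Lambda(s)}$, and $\ell$ is strictly decreasing in $|s|$. At constant speed, a tone $e^{j\nu t}$ sees the impedance
$$
Z(\nu,\omega)=R+j\nu\Lambda(\nu-\omega),\qquad \operatorname{Im}Z=\nu\,\ell(\nu-\omega). \tag{3}
$$

With $X=(\psi,x_1,\dots,x_n)$ and $\mathbf b=(1,0,\dots,0)$, system (1) reads $\dot X=A(\omega)X+\mathbf bv$. In the classical resistance-weighted norm $\|X\|^2=|\psi|^2/R+\sum r_m|x_m|^2$,
$$
\operatorname{Re}\langle X,A(\omega)X\rangle=-L_\sigma|i|^2-\sum_m r_m\alpha_m|x_m|^2\le-\lambda\|X\|^2, \tag{4}
$$
where $\lambda>0$ does not depend on $\omega$.

### 2.2 Observability without parameters

Let the current be stationary, with power spectrum $S$ satisfying $\int(1+\nu^2)\,dS<\infty$. For $i=\sum I_le^{j\nu_lt}$, the measure $S$ has mass $|I_l|^2$ at $\nu_l$. Machines of arbitrary orders are said to converge to $\mathcal M$ if their $R$, $\Lambda$ and $\Lambda'$ converge uniformly to those of $\mathcal M$.

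**Definition 2.1 (Observability margin).** The margin of $\mathcal M$ at speed $\omega$ is
$$
\mathcal I=\liminf_{\omega'\to\omega,\ \mathcal M_1,\mathcal M_2\to\mathcal M}\ \frac{1}{(\omega'-\omega)^2}\int|Z_2(\nu,\omega')-Z_1(\nu,\omega)|^2\,dS(\nu).
$$

Thus $\sqrt{\mathcal I}$ is the least rms voltage change per unit of speed deviation when the machine is uncertain.

An *exponential polynomial* is a finite sum $\sum p_\mu(t)e^{\mu t}$ with polynomial coefficients and complex exponents. Constant, ramp and sinusoidal loads are examples.

**Definition 2.2 (Blind observability).** A solution with constant speed $\omega$ is *blindly observable* if the following holds. Every solution of (1)–(2), for any order, any parameters and any exponential-polynomial load, that has the same $v$ and $i$ on an open interval has speed $\omega$ on that interval.

### 2.3 Introductory example: mirror tones

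At constant speed $\omega$, consider the forced response to
$$
i=I_+e^{j\nu_+t}+I_-e^{j\nu_-t},\qquad \nu_\pm=\omega\pm\Omega,\quad \Omega>0. \tag{5}
$$
In the rotor frame, the current $\iota=ie^{-j\omega t}$ traces an ellipse, and the flux is $\ell(\Omega)\iota-\chi(\Omega)\dot\iota/\Omega$. Hence
$$
T=\frac{\chi(\Omega)}{\Omega}\operatorname{Im}(\bar\iota\,\dot\iota)=\chi(\Omega)\left(|I_+|^2-|I_-|^2\right). \tag{6}
$$
The torque is constant. By (3), the two tones also see the same inductance $\ell(\Omega)$. Both facts hold for every machine.

## 3 Observability analysis under stationary injection

Let $S_+$ and $S_-$ be the measures on $s>0$ obtained from $\nu^2dS(\nu)$ by setting $\nu=\omega+s$ and $\nu=\omega-s$. Let $m_\pm$ be their densities with respect to $S_++S_-$. Define the *mirror overlap*
$$
d\Pi=m_+m_-\,d(S_++S_-).
$$
It vanishes exactly when $S_+$ and $S_-$ are mutually singular, and it has no mass at $s=|\omega|$.

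**Theorem 3.1.** *Suppose that the absolutely continuous part of $S$ has bounded support. Then*
$$
\mathcal I=\min_{b\in\mathbb R}\left\{S(\{0\})\,b^2+S(\{\omega\})\big(b-\omega\chi'(0)\big)^2+4\int\Big|\Lambda'(s)+\frac{jb\omega}{\omega^2-s^2}\Big|^2d\Pi(s)\right\}. \tag{7}
$$
*Consequently, $\mathcal I>0$ if and only if $\Pi\neq0$, or $\omega\ne0$ and $S$ has atoms at both $0$ and $\omega$.*

**Proof.** The unknown machine is eliminated by projection, as a nuisance parameter is in semiparametric statistics.

*Lower bound.* Put $\delta=\omega'-\omega$ and $s=\nu-\omega$. Then
$$
\frac{Z_2(\nu,\omega')-Z_1(\nu,\omega)}{\delta}=b+j\nu\big(g(s)-\Lambda'(s)+o(1)\big),
$$
where $b=(R_2-R_1)/\delta$ is real, $g=(\Lambda_2-\Lambda_1)/\delta$ is Hermitian, and $o(1)$ is uniform in $s$. So $\mathcal I$ is at least the infimum, over real $b$ and measurable Hermitian $g$, of
$$
\mathcal E(b,g)=\int|b+j\nu(g-\Lambda')|^2\,dS .
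$$

Fix $b$. The frequency $\nu=0$ contributes $S(\{0\})b^2$. If $\omega\neq0$, the least contribution of $\nu=\omega$ is the second term of (7), because $g(0)$ is real and $\Lambda'(0)=-j\chi'(0)$.

Elsewhere the integrand is $\nu^2|g-F|^2$, with $F(s)=\Lambda'(s)+jb/(\omega+s)$. Pair $s$ with $-s$. Since $m_++m_-=1$,
$$
\min_{g\in\mathbb C}\left(m_+|g-F(s)|^2+m_-|g-\overline{F(-s)}|^2\right)=m_+m_-\,|F(s)-\overline{F(-s)}|^2 .
$$
The identity $\overline{\Lambda'(-s)}=-\Lambda'(s)$ gives the third term of (7). The result is a finite nonnegative quadratic in $b$, so it has a minimum. If $\omega=0$, the minimum is at $b=0$, and counting the atom twice is harmless.

*Upper bound.* Let $g=\sum_l c_l/(\beta_l+js)$ be a finite sum, with $c_l$ real and $\beta_l>0$. For small $\delta>0$, build two machines from $\mathcal M$:

- $\mathcal M_2$ has resistance $R+\delta b$ and the extra circuits $(r,\alpha)=(\delta c_l,\beta_l)$ for $c_l>0$;
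- $\mathcal M_1$ has the extra circuits $(-\delta c_l,\beta_l)$ for $c_l<0$.

Letting $\delta\to0$ gives $\mathcal I\le\mathcal E(b,g)$.

It remains to approximate the pointwise minimizer by such sums in $L^2(\nu^2dS)$. By truncation, it suffices to approximate bounded Hermitian functions. Let $\mu$ be the sum of $\nu^2dS$, written in the variable $s$, and its reflection. The Hermitian elements of $L^2(\mu)$ form a real Hilbert space.

Suppose an element $u$ of this space is orthogonal to all the sums. The function $z\mapsto\int\bar u\,d\mu/(z+js)$ is analytic for $\operatorname{Re}z>0$. For real $z$ it is real by symmetry, hence zero, so it vanishes identically. By the F. and M. Riesz theorem [14, Ch. II], $\bar u\,d\mu=G(s)\,ds$, where $G$ is the boundary value of a half-plane $H^1$ function. The hypothesis on $S$ makes $G$ vanish outside a bounded set. A nonzero $H^1$ function cannot vanish on a set of positive measure, so $u=0$. This proves (7).

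*Positivity.* If $\Pi\ne0$, then $\mathcal I\ge4\int\ell'(s)^2d\Pi>0$. If $\Pi=0$, the criterion follows from the first two terms of (7) and $\chi'(0)>0$. ∎

**Remark 3.2.** A periodic flux modulation of frequency $\omega_m$ about the slip $\omega_r$ produces slips in $\omega_r+\omega_m\mathbb Z$. Unless $2\omega_r/\omega_m$ is an integer, its margin is zero, whatever its amplitude and waveform. The first-order speed information it provides then rests entirely on the assumed rotor model.

## 4 Observability analysis of ripple-free regimes

Under a constant load, exactly constant speed requires exactly constant torque. This severely restricts the injections that a regulator can sustain.

### 4.1 Classification

A bounded function $F\not\equiv0$ on $\mathbb R$ is *band-limited* if its Fourier transform has compact support. Let $\operatorname{top}F$ be the largest frequency in that support. Such a function is entire and has bounded derivatives. If it is real and $\operatorname{top}F\le0$, its spectrum is $\{0\}$, so it is constant.

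**Lemma 4.1.** *Given finitely many such functions, there are points $t_k$ with $\operatorname{Im}t_k\to-\infty$ such that, for each of the functions and each $l\ge0$,*
$$
\frac{F^{(l)}(t_k)}{F(t_k)}\to(j\operatorname{top}F)^l,\qquad \frac{\log|F(t_k)|}{|\operatorname{Im}t_k|}\to\operatorname{top}F .
$$

**Proof.** Put $\beta=\operatorname{top}F$. Two classical facts are used.

- By the Paley–Wiener and Ahlfors–Heins theorems, $k^{-1}\log|F(kz)|\to-\beta\operatorname{Im}z$ in $L^1_{\rm loc}$ of the lower half-plane [15, §16.1].
- Convergence of subharmonic functions in $L^1_{\rm loc}$ implies convergence of their gradients in $L^1_{\rm loc}$ [16, §3.2].

Hence $F'(kz)/F(kz)\to j\beta$ in $L^1_{\rm loc}$. Apply this to $G=Fe^{-j\beta t}$ and to its nonzero derivatives. Along a diagonal subsequence, for almost every $z$, each ratio $G^{(l+1)}/G^{(l)}$ has a finite limit at $kz$, and $G'/G\to0$. Thus $G^{(l)}/G\to0$ for $l\ge1$. Leibniz's rule gives the claim, with $t_k=kz$ for one $z$ common to all the functions. ∎

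**Theorem 4.2.** *Consider a solution of (1), bounded on $\mathbb R$, with constant speed and band-limited current. Its torque is a nonzero constant if and only if the current has the form (5) with $|I_+|\ne|I_-|$.*

**Proof.** Sufficiency is (6). For necessity, let $y_1+jy_2$ be the bounded solution of $Q(d/dt)y=ie^{-j\omega t}$, with $y_1,y_2$ real. Both are band-limited. Writing $P,Q$ for the differential operators,
$$
T=Py_1\,Qy_2-Qy_1\,Py_2 .
$$
Since $T\ne0$, the functions $y_1,y_2$ are linearly independent. They are analytic, so their Wronskian $\mathcal W=y_1\dot y_2-y_2\dot y_1$ is not identically zero.

Put $\varphi=y_2/y_1$, so that $\dot\varphi=\mathcal W/y_1^2$. Leibniz's rule gives
$$
\frac T{\mathcal W}=\sum_{l\ge1}\frac{\varphi^{(l)}}{l!\,\dot\varphi}\cdot\frac{Py_1\,Q^{(l)}y_1-Qy_1\,P^{(l)}y_1}{y_1^2},
$$
where $P^{(l)},Q^{(l)}$ are the derivatives of the polynomials.

Define imaginary numbers by $z_1=j\operatorname{top}y_1$ and $z_1+z_2=j\operatorname{top}\mathcal W$. Along the points of Lemma 4.1, $\varphi^{(l)}/\dot\varphi\to(z_2-z_1)^{l-1}$. By Taylor's formula,
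$$
\frac T{\mathcal W(t_k)}\to\frac{P(z_1)Q(z_2)-Q(z_1)P(z_2)}{z_2-z_1}=Q(z_1)Q(z_2)\sum_m\frac{r_m}{(\alpha_m+z_1)(\alpha_m+z_2)} .
$$
The last expression is also the limit when $z_1=z_2$.

This limit is nonzero. If $z_1+z_2=0$, all terms of the sum are positive. Otherwise their imaginary parts are nonzero and have a common sign. So $\mathcal W(t_k)$ is bounded, $\operatorname{top}\mathcal W\le0$, and $\mathcal W$ is a nonzero constant.

It follows that $\ddot y_1=-Uy_1$ and $\ddot y_2=-Uy_2$, where
$$
U=(\dot y_1\ddot y_2-\dot y_2\ddot y_1)/\mathcal W
$$
is real, bounded and band-limited. If $U\not\equiv0$, apply Lemma 4.1 to $U$ and $y_1$. The values $U(t_k)=-\ddot y_1(t_k)/y_1(t_k)$ are bounded, so $U$ is constant. Since there are two independent bounded solutions, $U=\Omega^2>0$. This gives (5). ∎

### 4.2 Observability condition

**Theorem 4.3.** *A regime (5) is blindly observable if and only if*
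$$
I_+I_-\ne0\quad\text{and}\quad\Omega\ne|\omega|. \tag{8}
$$
*If (8) fails, arbitrarily close machines of the same order produce the same terminal signals at different constant speeds.*

**Proof.** *Necessity.* If (8) fails, at most one tone of nonzero frequency is present, and its slip $s$ is nonzero. The map $(r_1,\alpha_1)\mapsto r_1/(\alpha_1+js)$ is then a local diffeomorphism into $\mathbb C$. For every $\omega'$ near $\omega$, the implicit function theorem gives nearby $r_1,\alpha_1$ that preserve the impedance of this tone. A tone at zero frequency sees only $R$.

The new torque is a trigonometric polynomial, so an admissible load sustains the speed $\omega'$. For a single tone this load is constant.

*Sufficiency.* Assume (8), and let a competing solution with speed $\varpi(t)$ share $v,i$ on an interval. In Steps 1–3, all parameters and states are those of the competitor.

Since $\nu_\pm\ne0$, both $\psi$ and $a=\psi-L_\sigma i$ are trigonometric polynomials with frequencies in $\{0,\nu_+,\nu_-\}$. By (2), $\varpi$ is a real exponential polynomial. Extend $a,i,\varpi$ to $\mathbb R$ by their formulas, and the $x_m$ by their linear equations. By analyticity, $a=\sum r_mx_m$ on $\mathbb R$. With $D=d/dt-j\varpi$, we have $(D+\alpha_m)x_m=i$, and therefore
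$$
Q(D)a=P(D)i. \tag{9}
$$

*Step 1: $a$ is not constant.* If $a\equiv c$, then
$$
\frac12\frac d{dt}\sum r_m|x_m|^2=-\sum r_m\alpha_m|x_m|^2+\operatorname{Re}(\bar c\,i).
$$
The primitive of $i$ is bounded, so every $x_m$ is square integrable on $[0,\infty)$. This forces $c=0$, and the same identity then gives $x_m\to0$. Differentiating $a=0$ yields $(\sum r_m)i=\sum r_m\alpha_mx_m\to0$, a contradiction.

*Step 2: $\varpi$ has only real exponents.* For a nonzero exponential polynomial, let $\operatorname{top}$ denote the largest imaginary part of its exponents. It is additive under products and does not increase under differentiation.

Suppose $\beta=\operatorname{top}\varpi>0$. Then $D$ raises $\operatorname{top}$ by exactly $\beta$. Since $\deg Q=n$ and $\deg P=n-1$, equation (9) gives
$$
\operatorname{top}a+n\beta=\nu_++(n-1)\beta .
$$
So $a$ has no component at $\nu_+$. Because $\varpi$ is real, the same argument applies to the smallest imaginary parts, and $a$ has no component at $\nu_-$. This contradicts Step 1.

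*Step 3: $\varpi$ is constant.* Otherwise, by Step 2, $|\varpi|\to\infty$ at one end of the real line, and all derivatives of $\varpi$ are $O(|\varpi|)$ there. Dividing (9) by $\varpi^n$ gives $a\to0$ at that end. This is impossible for a nonzero trigonometric polynomial.

*Step 4.* At constant speed, (9) shows that the competitor obeys (3) at both tones. Its inductance function $\tilde\ell$ therefore satisfies
$$
\tilde\ell(\nu_+-\varpi)=\ell(\Omega)=\tilde\ell(\nu_--\varpi).
$$
Strict monotonicity gives $|\nu_+-\varpi|=|\nu_--\varpi|$, that is, $\varpi=\omega$. ∎

**Remark 4.4.** A sinusoidal regime with slip $\omega_r\ne0$ is never blindly observable. An arbitrarily weak tone at $\omega-\omega_r$ makes it so, with two exceptions. One is $\omega=-\omega_r$, the unobservability line of [1]. The other is its reflection $\omega=\omega_r$. Both can be avoided by changing the slip.

**Remark 4.5.** A controller sees only terminal signals. If it holds a loaded machine in any other bounded, band-limited, ripple-free regime, it can also hold an arbitrarily close machine at a wrong speed forever. Mirror pairs are thus the only such regimes in which every speed drift is visible.

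## 5 Exact speed regulation

Fix $B\ge1$ and a set-point $\omega^*$ with $|\omega^*|\le B$. Let $\mathcal K_B$ be the class of drives satisfying:

- $n\le B$, and all electrical parameters lie in $[1/B,B]$;
- $0\le f\le B$, and the load is constant with $|T_L|\le B$;
- initially $\|X\|\le B$ and $|\omega|\le B$.

The constant $\lambda$ in (4) can be taken uniform on $\mathcal K_B$. Projection onto $[-c,c]$ is written $\operatorname{sat}_c$. Derivatives of norms are upper Dini derivatives.

### 5.1 The mirror discriminator

On the window $[kh,(k+1)h)$, apply
$$
v=V_k^+e^{j\phi_+}+V_k^-e^{j\phi_-},\qquad \dot\phi_\pm=\nu_k^\pm=\hat\omega_k\pm\Omega_k, \tag{10}
$$
with continuous phases and $\phi_\pm(0)=0$. Let $\hat I_k^\pm$ be the mean of $ie^{-j\phi_\pm}$ over the last $2\pi/\Omega_k$ seconds of the window. Set
$$
\hat\ell_k^\pm=\operatorname{Im}\frac{V_k^\pm}{\nu_k^\pm\hat I_k^\pm},\qquad 
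\rho_k=\frac{\sqrt{\hat\ell_k^+}-\sqrt{\hat\ell_k^-}}{\sqrt{\hat\ell_k^+}+\sqrt{\hat\ell_k^-}} .
$$
If either $\hat\ell_k^\pm$ is undefined or nonpositive, set $\rho_k=0$. Thus $|\rho_k|\le1$ always.

In steady state with $e=\omega-\hat\omega_k$ and $\Omega_k=\Omega$, the inductances are $\ell_\pm=\ell(\Omega\mp e)$. Denote the resulting value of $\rho_k$ by $\rho_\Omega(e)$.

**Lemma 5.1.** *For every machine, $\Omega\rho_\Omega(e)=\kappa e$ with $0<\kappa\le1$, where*
$$
\kappa=\frac{4\Omega^2}{(\sqrt{\ell_+}+\sqrt{\ell_-})^2}\sum_m\frac{r_m\alpha_m}{(\alpha_m^2+(\Omega-e)^2)(\alpha_m^2+(\Omega+e)^2)} .
$$

**Proof.** The formula follows by computing $\ell_+-\ell_-$. Since $\kappa$ is even and continuous in $e$, it suffices to treat $e>0$. For $e\ge\Omega$, use $\rho_\Omega<1$. For $e<\Omega$, note that $s^2\ell(s)$ increases on $s>0$. Hence $(\Omega-e)\sqrt{\ell_+}\le(\Omega+e)\sqrt{\ell_-}$, which is $\Omega\rho_\Omega\le e$. ∎

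So the correction $\Omega\rho_\Omega$ points toward the true speed and never overshoots, for any machine.

Both proofs below compare $X$ with the forced response
$$
X^*(t,\omega)=\sum_\pm G_\pm\mathbf b\,V_k^\pm e^{j\phi_\pm},\qquad G_\pm=(j\nu_k^\pm-A(\omega))^{-1}.
$$
Within a window, $\xi=X-X^*(t,\omega(t))$ satisfies
$$
\dot\xi=A(\omega)\xi-\dot\omega\,\partial_\omega X^* . \tag{11}
$$

### 5.2 Arbitrary inertia

The first controller is a low-gain integrator, in the tradition of [17]. It starts at $t=-h$ and applies $v=0$ until $t=0$. It then applies (10) with
$$
\hat\omega_k=\omega^*,\qquad\Omega_k=\Omega,\qquad V_k^\pm=a\,\Omega^{3/2}(1\pm u_k),
$$
$$
u_0=0,\qquad u_{k+1}=\operatorname{sat}_{1/2}(u_k-\gamma\rho_k). \tag{12}
$$

**Theorem 5.2.** *There are positive constants $a,\Omega,\gamma,h$, depending only on $B$, with the following property. For every drive in $\mathcal K_B$ with $J,f\in[1/B,B]$, the controller (12) keeps $X$, $\omega$ and $v$ bounded, and $\omega(t)\to\omega^*$ and $T(t)\to f\omega^*+T_L$ exponentially.*

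**Proof.** *Step 1: forced response.* Choose $a$ so that $a^2\sum r_m/L_\sigma^2\ge B^2+B$ on $\mathcal K_B$. By (6), the torque of $X^*(t,\omega^*)$ is the constant
$$
H(u)=a^2\Omega^3\chi(\Omega)\left(\frac{(1+u)^2}{|Z(\nu^+,\omega^*)|^2}-\frac{(1-u)^2}{|Z(\nu^-,\omega^*)|^2}\right).
$$
As $\Omega\to\infty$, it tends to $4a^2u\sum r_m/L_\sigma^2$ in $C^1[-\frac12,\frac12]$, uniformly on $\mathcal K_B$. For large $\Omega$, $H'$ therefore lies between positive constants, and $H(u^*)=f\omega^*+T_L$ for some $|u^*|<\frac12$.

Put $\zeta=\Omega^{1/2}\|\xi\|$. Assume for now that $|\omega|\le W$ and $\zeta\le W$, where $W$ is fixed in Step 3. Constants $C$ depend only on $B$, while $C_W$ may also depend on $W$. All estimates hold for $\Omega$ large in terms of $B$ and $W$.

We have $\|G_\pm\|\le2/\Omega$ and
$$
G_\pm\mathbf b=(\mathbf b+G_\pm A\mathbf b)/(j\nu^\pm).
$$
Moreover $A\mathbf b$ is independent of $\omega$, and $\partial_\omega G_\pm=G_\pm(\partial_\omega A)G_\pm$. Therefore
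$$
\|X^*\|\le C\Omega^{1/2},\qquad\|\partial_\omega X^*\|\le C\Omega^{-3/2},\qquad\|X^*(0,\omega)\|\le C\Omega^{-1/2}. \tag{13}
$$
The last bound uses $u_0=0$ and $1/\nu^++1/\nu^-=O(\Omega^{-2})$.

*Step 2: one window.* Put $p_k=H(u_k)-H(u^*)$ and $y=\omega-\omega^*-p_k/f$. The torque is quadratic in $X$, so (2), (4), (11) and (13) give
$$
|J\dot y+fy|\le C\Big(\zeta+\frac{|y|+|p_k|}\Omega\Big),\qquad \dot\zeta\le-\lambda\zeta+\frac{C|\dot y|}\Omega .
$$
Take $M\ge1$ large in terms of $B$, and let $E=|y|+M\zeta$. Then $\dot E\le-\mu E+C|p_k|/\Omega$, with $\mu\in(0,\lambda)$ depending only on $B$.

Let $E_k$ be the value of $E$ at the start of the window, and put $\varepsilon(t)=e^{-\mu(t-kh)}E_k$. Integrating the inequality for $E$, and then the one for $\zeta$, gives
$$
E\le\varepsilon+\frac{C|p_k|}\Omega,\qquad|\dot\omega|\le C\Big(\varepsilon+\frac{|p_k|}\Omega\Big),\qquad\zeta\le C\Big(\varepsilon+\frac{|p_k|}{\Omega^2}\Big). \tag{14}
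$$
Including the jumps of $X^*$ and $p_k$ between windows,
$$
E_{k+1}\le e^{-\mu h}E_k+C|p_k|/\Omega+C\Omega|u_{k+1}-u_k|. \tag{15}
$$

*Step 3: boundedness.* Require $e^{-\mu h}\le\Omega^{-1/2}$ and $\gamma\le\Omega^{-2}$. During the idle interval, $X$ decays by (4), and friction keeps $|\omega|\le C$. By (13), $E_0\le C_0$ for some $C_0\ge1$ depending only on $B$.

Since $|p_k|\le C$ and $|u_{k+1}-u_k|\le\gamma$, inequality (15) preserves $E_k\le C_0$ for large $\Omega$. Then $E\le C_0+1$, so $|\omega|$ and $\zeta$ are bounded by a constant depending only on $B$. Fix $W$ above that constant. A first-exit argument justifies the provisional assumption for all $t\ge0$.

*Step 4: measurement.* Let $\bar\omega$ be the speed at the end of the window. Two terms separate $\hat I_k^\pm$ from $V_k^\pm/Z(\nu^\pm,\bar\omega)$. The suprema below are taken over the averaging period.

- The speed variation contributes at most $C\Omega^{-5/2}\sup|\dot\omega|$, by (13).
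- Averaging against $e^{\mp j\Omega t}$ annihilates constants. So $\xi$ contributes at most $C\Omega^{-1}\sup\|\frac d{dt}(\xi e^{-j\omega^*t})\|$.

By (11) and (14), their sum is at most
$$
C_W\sup\left(\Omega^{-3/2}\zeta+\Omega^{-5/2}|\dot\omega|\right)\le C_W\left(\Omega^{-7/2}|p_k|+\Omega^{-3/2}e^{-\mu h}E_k\right).
$$
The ideal currents and the ratios $V_k^\pm/\nu^\pm$ have modulus comparable to $\Omega^{1/2}$, and $\ell\ge L_\sigma$. Hence
$$
\Omega^3\,|\rho_k-\rho_\Omega(\bar\omega-\omega^*)|\le C_W\left(|p_k|/\Omega+\Omega e^{-\mu h}E_k\right).
$$
By Lemma 5.1, $\Omega^3\rho_\Omega(e)=\Omega^2\kappa e$, and $\Omega^2\kappa\to\sum r_m\alpha_m/L_\sigma>0$ uniformly. By (14),
$$
|\bar\omega-\omega^*-p_k/f|\le e^{-\mu h}E_k+C|p_k|/\Omega .
$$
Fix $\Omega$ so large that the terms $|p_k|/\Omega$ are absorbed by the main term. With constants that now depend on $\Omega$, but not on $\gamma$ or $h$,
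$$
|\rho_k-\beta_k(u_k-u^*)|\le Ce^{-\mu h}E_k,\qquad 0<c\le\beta_k\le C.
$$

*Step 5: convergence.* Fix $0<\gamma\le\min(\Omega^{-2},1/C)$. Saturation does not increase the distance to $u^*$. Together with (15), this gives, componentwise,
$$
\begin{pmatrix}|u_{k+1}-u^*|\\E_{k+1}\end{pmatrix}\le\begin{pmatrix}1-c\gamma&Ce^{-\mu h}\\C&Ce^{-\mu h}\end{pmatrix}\begin{pmatrix}|u_k-u^*|\\E_k\end{pmatrix}.
$$
The spectral radius tends to $1-c\gamma<1$ as $h\to\infty$. For large $h$, both sequences decay geometrically. By (14), $\omega-\omega^*$ and $\dot\omega$ decay exponentially, and (2) gives the claim on $T$. ∎

### 5.3 Prescribed slip and a weak second tone

A large slip is costly, since rotor losses grow with it. For a large inertia, the slip can be prescribed and friction is unnecessary.

Fix any $\Omega>0$ with $\Omega\ne|\omega^*|$, and any $V_0>0$. Put $\delta=\frac12\big||\omega^*|-\Omega\big|$. Set $\Omega_k=\Omega+2\delta$ if $\big||\hat\omega_k|-\Omega\big|<\delta$, and $\Omega_k=\Omega$ otherwise. Then
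$$
|\nu_k^\pm|\ge\delta,\qquad|\Omega_k-\Omega|\le2|\hat\omega_k-\omega^*|. \tag{16}
$$
Starting at $t=0$, apply (10) with
$$
\hat\omega_0=0,\qquad\hat\omega_{k+1}=\operatorname{sat}_W(\hat\omega_k+\Omega_k\rho_k),\qquad (V_k^\pm)^2=V_0^2+\max(\pm u_k,0),
$$
where now $W=7B+7$. Take $u_k=0$ for $k<k_0$. From then on, use the proportional-integral law
$$
u_k=z_k-K(\hat\omega_k-\omega^*),\qquad z_{k+1}=z_k-\eta K(\hat\omega_k-\omega^*),\qquad z_{k_0}=0. \tag{17}
$$

**Theorem 5.3.** *There are $K,k_0,h,J_0$, depending only on $B,\omega^*,\Omega,V_0$, with the following property. For every drive in $\mathcal K_B$ with $J\ge J_0$, and every $0<\eta\le h/J$, the signals $X,\omega,v$ are bounded. Moreover $\omega(t)\to\omega^*$, $\hat\omega_k\to\omega^*$ and $T(t)\to f\omega^*+T_L$ exponentially.*

One fixed controller thus serves all inertias in $[J_0,h/\eta]$.

**Proof.** *Step 1: static torque.* Let $F(\hat\omega,u)$ be the value of $T-f\omega-T_L$ in the forced regime with $\omega=\hat\omega$. By (6), it does not depend on time.

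For $|\hat\omega|\le W$, $F$ is continuous and piecewise linear in $u$, with slopes in a fixed interval $[b_0,b_1]\subset(0,\infty)$. Let $u^*$ solve $F(\omega^*,u^*)=0$; it is uniformly bounded on $\mathcal K_B$. By (16),
$$
F(\hat\omega_k,u_k)=\beta_k(u_k-u^*)+a_k(\hat\omega_k-\omega^*),\qquad \beta_k\in[b_0,b_1],\quad|a_k|\le\bar a,
$$
where $\bar a$ does not depend on $K$.

Fix $K\ge1$ with $K\ge|u^*|$ on $\mathcal K_B$ and $Kb_0\ge4\bar a+8$. Put $\bar N=4K(B+1)$ and $\epsilon=h/J$, with $h\ge\max(1,2\pi/\Omega)$.

*Step 2: one window.* Assume for now that $|\omega|\le W$ and $|u_k|\le K+\bar N$. Constants $C$ may depend on $K$, but not on the quantities chosen later. By (4), $\|X\|\le C$, so $|\dot\omega|\le C/J$.

Let $e_k=\omega(kh)-\hat\omega_k$. Let $\xi_k\le C$ be the norm of $\xi$ at the start of the window, and let $d_k=h\sup|\dot\omega|$ over the window. By (11),
$$
\|\xi(t)\|\le e^{-\lambda(t-kh)}\xi_k+Cd_k .
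$$
Thus the measured currents differ from their ideal values at speed $\omega(kh)$ by at most $C\sigma_k$, where $\sigma_k=e^{-\lambda h}\xi_k+d_k$.

By (16), the discriminator is uniformly Lipschitz near those ideal values, and it is bounded everywhere. Hence $|\rho_k-\rho_{\Omega_k}(e_k)|\le C\sigma_k$. Lemma 5.1 and compactness give $q<1$ such that
$$
|e_{k+1}|\le q|e_k|+C\sigma_k . \tag{18}
$$
Since $X^*$ is Lipschitz in the frequencies and amplitudes at fixed phases,
$$
\xi_{k+1}\le C\big(\sigma_k+|e_k|+|u_{k+1}-u_k|+|\Omega_{k+1}-\Omega_k|\big). \tag{19}
$$
Finally, comparing the torque with that of $X^*(t,\hat\omega_k)$ gives
$$
|J\dot\omega-F(\hat\omega_k,u_k)|\le C\big(|e_k|+d_k+e^{-\lambda(t-kh)}\xi_k\big). \tag{20}
$$

*Step 3: contraction.* For $k\ge k_0$, put $\tilde z_k=z_k-u^*$ and $p_k=\tilde z_k-K(\omega(kh)-\omega^*)$. For $M\ge4K$ and $0<\theta\le1$, define
$$
N_k=\max\big(|\tilde z_k|,\ 2|p_k|,\ M|e_k|,\ \theta\xi_k\big).
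$$
Since $u_k-u^*=p_k+Ke_k$, we have $|u_k-u^*|\le\frac34N_k$ and $K|\hat\omega_k-\omega^*|\le2N_k$. For small $\epsilon$, (20) gives $d_k\le C\epsilon N_k/\theta$. By (17),
$$
\tilde z_{k+1}=(1-\eta)\tilde z_k+\eta(u_k-u^*),
$$
$$
p_{k+1}=p_k-\eta K(\hat\omega_k-\omega^*)-K\int_{kh}^{(k+1)h}\dot\omega\,dt .
$$
Suppose $\eta\le\epsilon\le\min(1,1/(Kb_1))$. Integrating (20) and using (18), we obtain
$$
\begin{aligned}
|\tilde z_{k+1}|&\le(1-\eta/4)N_k,\\
|p_{k+1}|&\le\Big[\tfrac12(1-\epsilon Kb_0)+2\epsilon(1+\bar a)+C\epsilon\Big(\frac1M+\frac1{\theta h}+\frac\epsilon\theta\Big)\Big]N_k,\\
M|e_{k+1}|&\le\big[q+CM(e^{-\lambda h}+\epsilon)/\theta\big]N_k .
\end{aligned}
$$
Once these three entries of $N_{k+1}$ are at most $N_k$, the increments of $u_k$ and $\Omega_k$ are at most $CN_k$, by (16). Then (19) gives
$$
\theta\xi_{k+1}\le C(e^{-\lambda h}+\epsilon+\theta)N_k .
$$
Choose, in this order, $M$ large, $\theta$ small, $h$ large and $J_0$ large. By the choice of $K$, the bracket in the bound for $|p_{k+1}|$ is then at most $\frac12-\epsilon$. The last two factors are at most $(1+q)/2$. Hence
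$$
N_{k+1}\le\max\Big(1-\frac\eta4,\ \frac{1+q}2\Big)N_k .
$$

*Step 4: initialization and boundedness.* Choose $k_0$ with $MBq^{k_0}\le\frac12$. Decrease $\theta$ and then increase $h$ and $J_0$ if needed. The speed then changes by at most $Ck_0\epsilon\le1$ before time $k_0h$, inequality (18) gives $M|e_{k_0}|\le1$, and $\theta\xi_{k_0}\le1$. Thus $N_{k_0}\le\bar N$.

Whenever the first three entries of $N_k$ are at most $\bar N$, we have $|u_k|\le K+\bar N$ and $|\omega(kh)|\le7B+6$. The speed changes by at most $C\epsilon<1$ within the window. The provisional assumptions therefore hold by induction.

So $N_k$ decays geometrically, and (20) gives the claims between sampling times. ∎

## 6 Numerical illustration

The following values are computed from the formulas above; no simulation or experiment is reported.

The IM of [1] has $L_\sigma\approx13.2\ \mu$H, $r_1/\alpha_1\approx85.4\ \mu$H and $\alpha_1\approx14.5\ \mathrm{s}^{-1}$. For $\Omega=2\alpha_1$, we get $\ell(\Omega)\approx30.3\ \mu$H, and $\kappa\approx0.45$ at $e=0$. An electrical speed error of $1$ rad/s separates the two measured inductances by about $6\%$.

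The mean Joule loss in regime (5) is $(R+\Omega\chi(\Omega))(|I_+|^2+|I_-|^2)$. Let $\varepsilon$ be the ratio of the weaker current to the stronger. By (6), the loss is $(1+\varepsilon^2)/(1-\varepsilon^2)$ times that of a single tone with the same slip and torque. A $10\%$ mirror tone therefore adds about $2\%$ to the losses.

## 7 Conclusions

For an unsaturated, non-salient IM with unknown parameters and rotor order, the following has been shown.

- For the stationary currents of Theorem 3.1, first-order speed information comes only from mirror overlap, or from simultaneous tones at zero frequency and zero slip.
- Among bounded band-limited regimes with constant speed and constant nonzero torque, the blindly observable ones are exactly the mirror pairs that avoid zero frequency.
- Mirror pairs give exact exponential regulation to any constant speed, including standstill, over bounded sets of machines, constant loads and initial states. This holds for any inertia given friction and a large slip, and for any slip $\Omega\ne|\omega^*|$ given a large inertia.

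The thresholds in the regulation theorems have not been optimized, and regulation with both prescribed slip and arbitrary inertia is not proved here. Saturation, iron losses and inverter errors lie outside the model and can disturb the equality of the two inductances.
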